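# Area, Capacity and the Possible Large-$N$ Spectra of Randomly Perturbed Asymmetric Matrices

Claude

*Autonomous unpublished manuscript*

Short title: Possible Spectra of Randomly Perturbed Matrices

PACS number(s): 02.10.Yn, 05.40.-a

**Abstract.** Let $H_0$ be deterministic and bounded in norm, and let $A$ have independent, identically distributed entries with zero mean and variance $N^{-1}v^2$. The support $S$ of the limiting eigenvalue distribution of $H_0+A$ is known to have area $|S|\ge\pi v^2$. This bound is strengthened to $v^2\le C\le|S|/\pi$, where $C$ is the Newtonian capacity of the union of the four-dimensional balls erected on the discs contained in $S$. Equality $v^2=C$ holds exactly when $H_0$ is asymptotically Hermitian up to a shift and a rotation. The new bound is optimal within a factor 2 for every shape: any compact set which is the closure of its interior and has $C>2v^2$ is the support for some diagonal $H_0$. For Jordan domains of isoperimetric ratio at most $\Lambda$, the largest possible gain over the area bound is a factor $(1+o(1))\log\Lambda$. A support of nearly minimal area is shown to be close to a union of well separated discs, with an error of optimal order.

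---

A linear system with disordered couplings is stable when the eigenvalues of its matrix lie in a prescribed region of the complex plane. It is therefore natural to ask into which regions the eigenvalues can be steered by choosing the non-random part of the matrix. Khoruzhenko [1] found an obstruction. Under noise of strength $v$ the limiting eigenvalue density never exceeds $(\pi v^2)^{-1}$, so the region must have area at least $\pi v^2$. His formulas have since been proved, for normal or Hermitian unperturbed matrices in [2, 3] and in general in [4, 5]. The local singularities of the boundary have also been classified [6, 7]. To our knowledge, however, the area bound has not been improved, and the regions that can occur have not been described. The circular law shows that the constant $\pi$ is optimal, so any improvement must depend on the shape of the region.

This letter determines how far such an improvement can go. The entries of the $N\times N$ matrix $A$ are $N^{-1/2}v\,\xi_{jk}$, where $v>0$ and the $\xi_{jk}$ are independent copies of a fixed real or complex variable with zero mean and unit variance. The matrices $H_0$ are deterministic and bounded in norm uniformly in $N$. We assume that the normalized trace of every product of $H_0$'s and $H_0^*$'s converges, which can always be arranged by passing to a subsequence. The limits are then the moments of a bounded operator $h$ in a von Neumann algebra with a faithful normal tracial state $\tau$.

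We use two known facts about this ensemble. Put
$$
R_0(z)=\lim_{\kappa\to0}\lim_{N\to\infty}N^{-1}\mathrm{tr}\,[(zI-H_0)^*(zI-H_0)+\kappa^2I]^{-1}.
$$
First, the averaged eigenvalue distribution of $H_0+A$ converges weakly [8, 9], and the support of the limit is
$$
S=\overline D,\qquad D=\{z:R_0(z)>v^{-2}\}, \tag{1}
$$
where $D$ is open and bounded ([4, 5]; see [6, Theorem 2.5]). Second, let $\mu$ be the Brown measure of $h$, that is, the probability measure with $\int\log|z-\lambda|\,d\mu(\lambda)=\tau(\log|z-h|)$. Weyl's inequality for $(z-h)^{-1}$, valid for any element of such an algebra [10], reads
$$
R_0(z)=\tau(|z-h|^{-2})\ \ge\ \int\frac{d\mu(\lambda)}{|z-\lambda|^2}. \tag{2}
$$
Equality holds when $h$ is normal. If the matrices $H_0$ themselves are normal, $\mu$ is their limiting eigenvalue distribution.

Our starting point is the equation $\int(|z-\lambda|^2+\gamma^2)^{-1}d\mu(\lambda)=v^{-2}$, which determines the auxiliary function $\gamma$ in [1]. It describes an equipotential surface in *four* dimensions. We write points of $\mathbb R^4$ as $q=(z,w)\in\mathbb C^2$ and identify the eigenvalue plane with $\{w=0\}$. A finite positive measure $m$ has mass $\|m\|$ and potential
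$$
V_m(q)=\int\frac{dm(y)}{|q-y|^2}.
$$
The capacity $\mathrm{Cap}\,E$ of a compact set $E\subset\mathbb R^4$ is the largest mass of a measure on $E$ whose potential nowhere exceeds 1. For an open set one takes the supremum over compact subsets. A ball of radius $r$ has capacity $r^2$. The classical potential theory used below can be found in [11].

For a bounded open set $U\subset\mathbb C$, let $\widehat U\subset\mathbb R^4$ be the union of all open balls that are centred in the plane and meet it in a disc contained in $U$. Call a measure $m$ on $U$ *admissible* if $V_m\le1$ on $\mathbb C\setminus U$. Define
$$
C(U)=\mathrm{Cap}\,\widehat U,\qquad T(U)=\sup\{\|m\|:m\text{ admissible}\}.
$$
Area is denoted by $|\cdot|$, and $L\Delta$ is the disc concentric with $\Delta$ and $L$ times as wide. Our results are as follows.

**(i)** *Let $K$ be a non-empty compact set which is the closure of its interior $U$. If $S\subset K$ for some $H_0$, then $v^2\le T(U)$. If $v^2<T(U)$, then $S=K$ for some complex diagonal $H_0$. The threshold satisfies*
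$$
\tfrac12\,C(U)\ \le\ T(U)\ \le\ C(U)\ \le\ |U|/\pi . \tag{3}
$$

**(ii)** *The resulting bound $v^2\le C(\mathrm{int}\,S)$ is an equality if and only if $h=\alpha+\beta h'$ with $\alpha,\beta\in\mathbb C$ and $h'$ self-adjoint.*

**(iii)** *There is an absolute constant $c$ with the following property. If $|S|<(1+\varepsilon)\pi v^2$ and $L\ge4$, then $S$ contains finitely many discs $\Delta_j$ such that the discs $L\Delta_j$ are disjoint and*
$$
\Bigl|S\setminus\bigcup_j\Delta_j\Bigr|\le cL^2\varepsilon v^2. \tag{4}
$$
*Neither the power of $\varepsilon$ nor that of $L$ can be improved.*

**(iv)** *As $\Lambda\to\infty$,*
$$
\sup\frac{|U|}{\pi T(U)}=(1+o(1))\log\Lambda, \tag{5}
$$
*where the supremum is over domains $U$ bounded by a Jordan curve whose length $P$ satisfies $P^2\le\Lambda|U|$.*

Thus capacity decides, within a factor 2, which sets are limiting spectra. Area does not: by (5) and scaling, for fixed $v$ there are Jordan domains of arbitrarily large area that contain no limiting spectrum. By (ii), if a Hermitian $H_0$ produces the set $S$, then no other $H_0$ can hold a stronger noise inside $S$. These statements concern the support of the limiting distribution and disregard $o(N)$ outliers.

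Several of our tools come from other subjects. The set $\widehat U$ is obtained by rotating the region under the dome of $U$, familiar in hyperbolic geometry [12]. The cells $Q_i$ used below form a power diagram, the standard device for unions of balls [13]. The quantity $T$ is related to the max-min, or polarization, problem for the inverse-square kernel, in which a logarithm like that in (5) also appears [14].

We begin with the first two assertions of (i). By (1) and (2), the measure $m=v^2\mu$ satisfies $V_m\le1$ on $\mathbb C\setminus D$. Moreover $V_m=\infty$ at $m$-almost every point, as noted in [6]. Indeed, by differentiation of measures the ratio $r^{-2}m\{\lambda:|\lambda-z|<r\}$ has a positive lower limit as $r\to0$ for $m$-almost every $z$, whereas it tends to zero if $V_m(z)<\infty$. Hence $m$ is carried by $D$. If $S\subset K$, then $D\subset U$, so $m$ is admissible for $U$ and $v^2\le T(U)$.

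Conversely, let $m$ be admissible with $\|m\|>v^2$. Take a sequence $\lambda_1,\lambda_2,\dots$ dense in $U$. The measure
$$
m_1=\sum_{j\ge1}2^{-j}\,\mathrm{dist}(\lambda_j,\mathbb C\setminus U)^2\,\delta_{\lambda_j}
$$
is admissible. So is $(1-t)m+tm_1$, and its mass exceeds $v^2$ for small $t>0$. Scale it down to an admissible measure $v^2\mu$ with $\|\mu\|=1$, and choose diagonal matrices $H_0$ with entries in $K$ whose eigenvalue distributions tend to $\mu$. Since (2) is now an equality, $D$ lies in $U$ and contains every $\lambda_j$. Therefore $S=K$.

To prove $T\le C$, let $m\ne0$ be admissible and fix $q=(z,w)$ with $w\ne0$. The function
$$
\ell(y)=2V_m(q)-\int\frac{|y-\lambda|^2}{|q-\lambda|^4}\,dm(\lambda),\qquad y\in\mathbb R^4,
$$
satisfies $\ell(q)=V_m(q)$ and
$$
V_m(y)-\ell(y)=\int\frac{\bigl(|q-\lambda|^2-|y-\lambda|^2\bigr)^2}{|q-\lambda|^4\,|y-\lambda|^2}\,dm(\lambda)\ \ge0. \tag{6}
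$$
The superlevel sets of $\ell$ are balls centred in the plane. If $V_m(q)>1$, the ball $\{\ell>1\}$ contains $q$, and its equatorial disc lies in $U$ by (6) and admissibility. Hence $q\in\widehat U$. Points of the plane with $V_m>1$ belong to $U$, so altogether $\{V_m>1\}\subset\widehat U$.

Restrictions of admissible measures are admissible, so we may suppose that $m$ has compact support in $U$. For $s>1$ the set $\mathrm{supp}\,m\cup\{V_m\ge s\}$ is then a compact subset of $\widehat U$. The function
$$
\min(V_m/s,\,1) \tag{7}
$$
is superharmonic, is harmonic off that set, and behaves as $\|m\|/(s|q|^2)$ at infinity. By the Riesz theorem it is the potential of a measure of mass $\|m\|/s$ on that set. Thus $\|m\|/s\le C(U)$, and letting $s\downarrow1$ gives $T\le C$.

For the other two inequalities in (3), note that $C(U)$ is the supremum of $\mathrm{Cap}\,E$ over finite unions $E=\bigcup B_i$ of distinct closed balls, with centres $\zeta_i\in\mathbb C$, radii $r_i$ and closed equatorial discs $\Delta_i\subset U$. Fix such an $E$ and let $\omega$ be its equilibrium measure. It is carried by $\partial E$ and has mass $\mathrm{Cap}\,E$. Its potential is at most 1 everywhere and equals 1 in the interior of $E$.

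We move the charge $\omega$ into the plane by stereographic projection. Given $q\in\partial E$, take the first sphere $\partial B_i$ containing it, and use coordinates in which $B_i$ is the unit ball and $q=(z_0,w)$. Put $\lambda(q)=z_0/(1+|w|)\in\Delta_i$. For every $z$ in the plane,
$$
(1+|w|)\,|z-\lambda(q)|^2=|z-q|^2+|w|\,(|z|^2-1).
$$
Hence $2|z-\lambda(q)|^2\ge|z-q|^2$ whenever $z\notin U$. The image of $\omega/2$ under $q\mapsto\lambda(q)$ is therefore admissible, which proves $C/2\le T$.

Next, let $\sigma_i$ be the uniform measure of mass $r_i^2$ on $\partial B_i$. Its potential is $\min(1,r_i^2/|q-\zeta_i|^2)$. For $q\in\partial B_i$ define
$$
\theta_i(q)=\int_{y\notin B_i}\frac{|y-\zeta_i|^2-r_i^2}{|y-q|^4}\,d\omega(y)\ \ge0. \tag{8}
$$
The integrand is the Poisson kernel of the exterior of $B_i$ with respect to $\sigma_i$. So in the interior of $B_i$ the measure $\theta_i\sigma_i$ has the same potential as the part of $\omega$ outside $B_i$. It follows that $\omega|_{\partial B_i}+\theta_i\sigma_i$ has potential 1 there. A measure on a sphere is determined by its potential inside, and so
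$$
\omega|_{\partial B_i}=(1-\theta_i)\,\sigma_i . \tag{9}
$$
By rotational symmetry in $w$, the value $\theta_i(z,w)$ depends on $z$ alone.

The projection $(z,w)\mapsto z$ takes $\sigma_i$ to $\pi^{-1}$ times the area measure on $\Delta_i$, because $|z|^2$ is uniformly distributed when $(z,w)$ is uniform on the unit sphere of $\mathbb C^2$. Let $Q_i$ be the set of $z\in\Delta_i$ at which $r_k^2-|z-\zeta_k|^2$ is largest for $k=i$. These cells cover $F=\bigcup\Delta_i$ and overlap only along lines. A point of $\partial B_i$ that projects outside $Q_i$ is interior to another ball, and so does not belong to $\partial E$. Writing $\theta=\theta_i$ on $Q_i$ and summing (9), we obtain
$$
\pi\,\mathrm{Cap}\,E\ \le\ |F|-\int_F\theta\,d^2z . \tag{10}
$$
In particular $C(U)\le|U|/\pi$, and (i) is proved.

We turn to (ii), and put $U=\mathrm{int}\,S$ and $m=v^2\mu$. Suppose first that $h$ has the stated form. After a shift and a rotation we may take $h$ self-adjoint. Then $V_m(q)$ depends only on $x=\mathrm{Re}\,z$ and on the distance $t$ from $q$ to the real axis. By (1) and continuity, $V_m\ge1$ on $S\setminus\mathbb R$.

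Let $q$ lie in one of the balls forming $\widehat U$. One of the two points $x\pm it$ is at least as close to the centre of this ball as $q$ is, so it lies in $U$. Hence $V_m\ge1$ on $\widehat U$ off the real axis, and by superharmonicity on all of $\widehat U$. For any $E$ as above,
$$
\mathrm{Cap}\,E\le\int V_m\,d\omega=\int V_\omega\,dm\le v^2 .
$$
Together with (i) this gives $C(U)=v^2$.

Suppose conversely that $C(U)=v^2$. Let $W$ be the increasing limit of $V_\omega$ along a sequence of sets $E$ whose interiors exhaust $\widehat U$. It is superharmonic and equals 1 on $\widehat U$. By the minimum principle it dominates the function (7) for every restriction of $m$ to a compact subset of $U$. Hence $W\ge\min(V_m,1)$.

The set $O=\{(z,w):w\ne0,\ V_m(z,w)<1\}$ is open. It is connected, because $V_m$ decreases strictly in $|w|$ and $O\supset\{|w|>v\}$. On $O$ the function $W-V_m$ is non-negative and superharmonic. Its mean over the sphere $|q|=R$, for large $R$, is $(C(U)-v^2)/R^2=0$. So it vanishes identically on $O$, and
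$$
O\cap\widehat U=\emptyset . \tag{11}
$$

Since $V_m$ is infinite somewhere in the plane, there is a point $q$ with $w\ne0$ and $V_m(q)=1$. For $y$ in the plane, the integrand in (6) vanishes at most on a line. If $m$ were not carried by a line, we would thus have $V_m>1$ on the *closed* equatorial disc of the ball $\{\ell\ge1\}$. A slightly larger disc would still lie in $U$, so $q\in\widehat U$. Increasing $|w|$ slightly would then contradict (11). Hence $\mu$ is carried by a line.

Rotating $q$ about this line gives a point $z$ of the plane with $V_m(z)=1$. The points $(z,w)$ with $w\ne0$ lie in $O$, so $z\notin U$ by (11). Thus $v^2R_0(z)\le1$, and (2) is an equality at $z$. In particular $g=(z-h)^{-1}$ satisfies $\|g\|_2^2=\tau(g^*g)<\infty$. For any self-adjoint $b$ in the algebra, $e^{tb}he^{-tb}$ has the same Brown measure as $h$. By (2), the function $t\mapsto\|e^{tb}ge^{-tb}\|_2^2$ is therefore minimal at $t=0$. Differentiation gives $\tau(b(gg^*-g^*g))=0$ for all such $b$. So $g$ is normal, hence so is $h$, and the spectral measure of $h$ lies on a line. This proves (ii).

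The proof of (4) uses the integral that was discarded in (10). We first show that, with an absolute constant $c_1\in(0,1)$,
$$
\theta_i\ \ge\ \frac{c_1d}{(1+d)^3}\quad\text{on }\partial B_i,\qquad\text{if } r_i\le r_j\text{ and } d=\frac{|\zeta_i-\zeta_j|}{r_j}. \tag{12}
$$
We may assume $d>0$ and $r_j=1$. Put $R=1+d$ and $\rho=|y-\zeta_i|$. On the support of $\omega$ we have $\rho\ge r_i$, and so $|y-q|\le2\rho$ in (8). Considering $\rho\le R$ and $\rho\ge R$ separately, one finds
$$
16\,\theta_i\ \ge\int\frac{\rho^2-r_i^2}{\rho^4}\,d\omega\ \ge\int\Bigl[\frac1{\max(\rho,R)^2}-\frac{r_i^2}{R^2\rho^2}\Bigr]d\omega .
$$
By Newton's theorem and $V_\omega(\zeta_i)=1$, the last integral is the mean of $V_\omega-r_i^2/R^2$ over the sphere $|y-\zeta_i|=R$.

The minimum principle gives $V_\omega\ge\max(V_{\sigma_i},V_{\sigma_j})$, so the function being averaged is non-negative. Consider the cap on which the angle between $y-\zeta_i$ and $\zeta_j-\zeta_i$ has cosine at least $3/4$. There $1\le|y-\zeta_j|^2\le R^2-Rd/2$, and hence
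$$
V_\omega-\frac{r_i^2}{R^2}\ \ge\ \frac1{|y-\zeta_j|^2}-\frac1{R^2}\ \ge\ \frac d{2R^3}.
$$
The cap is a fixed fraction of the sphere, and (12) follows.

Now let $|S|<(1+\varepsilon)\pi v^2$ and $U=\mathrm{int}\,S$. As $C(U)\ge v^2$, we can choose $E$ with $\pi\,\mathrm{Cap}\,E>|S|-\pi\varepsilon v^2$. By (10),
$$
|S\setminus F|+\int_F\theta\,d^2z<\pi\varepsilon v^2 . \tag{13}
$$
As in Vitali's covering lemma, go through the discs in order of decreasing radius, and select $\Delta_j$ if $L\Delta_j$ misses the $L$-fold enlargements of all discs selected before. Every index $i$ can then be assigned to a selected index $j$ with
$$
r_i\le r_j,\qquad d_i:=|\zeta_i-\zeta_j|/r_j\le2L,
$$
selected indices being assigned to themselves. Call $i$ *near* if $d_i\le1$ and *far* otherwise. By (12),
$$
\theta_i\ge\frac{c_1d_i}{8}\quad(i\text{ near}),\qquad\theta_i\ge\frac{c_1}{32L^2}\quad(i\text{ far}). \tag{14}
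$$
Let $F_j$ be the union of the near discs assigned to $j$. Since $F_j\subset2\Delta_j$, these sets are disjoint. The rest of $F$ is covered by cells with far indices.

Fix a selected $j$ and use coordinates in which $\Delta_j$ is the unit disc. Define
$$
\psi(z)=\max_i\bigl(r_i^2-|z-\zeta_i|^2\bigr)+|z|^2-1,
$$
the maximum being over the near indices assigned to $j$. This is a maximum of affine functions with slopes $2d_i\le2$. It satisfies $\psi\ge0=\psi(0)$, and $\psi(z)\ge|z|^2-1$ on $F_j$.

A line through the origin cuts each disc of $F_j$, if at all, in a chord whose midpoint lies in $\Delta_j$. So each ray $\{te^{i\phi}:t\ge0\}$ meets $F_j$ in a segment $0\le t\le s$ with $s\ge1$. Along the ray $\partial_t\psi$ is non-negative and non-decreasing, and Chebyshev's integral inequality gives
$$
\frac{s^2-1}2\ \le\ \frac12\int_0^s\partial_t\psi\,dt\ \le\ \int_0^s t\,\partial_t\psi\,dt .
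$$
Integrating over $\phi$ we get $|F_j\setminus\Delta_j|\le\int_{F_j}|\nabla\psi|\,d^2z$.

Almost every $z\in F_j$ lies in exactly one cell $Q_i$. If $i$ is far, we use $|\nabla\psi|\le2$. If $i$ is near, it must be assigned to $j$, because the sets $F_j$ are disjoint, and then $|\nabla\psi(z)|=2d_i$. In both cases (14) gives $|\nabla\psi|\le64L^2\theta/c_1$. Summing over $j$, and applying (14) also on the rest of $F$, we find
$$
\Bigl|F\setminus\bigcup_{j\ \mathrm{selected}}\Delta_j\Bigr|\le\frac{64L^2}{c_1}\int_F\theta\,d^2z .
$$
With (13) this proves (4).

The remaining assertions are proved by examples. Let $H_0$ be Hermitian, with a semicircle law of variance $s$. Its Green's function $G(z)=\int(z-\lambda)^{-1}d\mu$ obeys $z=G^{-1}+sG$, so that
$$
R_0(z)=-\frac{\mathrm{Im}\,G}{\mathrm{Im}\,z}=\frac1{|G|^{-2}-s}
$$
off the real axis. This gives the well-known elliptic support, with semi-axes $a=(v^2+2s)/\sqrt{v^2+s}$ and $b=v^2/\sqrt{v^2+s}$. By (i) and (ii), every ellipse with semi-axes $a\ge b$ has
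$$
T=C=\tfrac12\,b(a+b). \tag{15}
$$
Hence an ellipse can contain a limiting spectrum only if its area is at least $2\pi v^2a/(a+b)$.

The same ellipses, with $b<a\le2b$, show that the power of $\varepsilon$ in (4) is optimal. Take any family of discs $\Delta\subset S$ whose enlargements $4\Delta$ are disjoint. If one of them has radius $r\ge a/2$, then $4\Delta\supset S$, so it is the only disc, and its area is at most $\pi b^2$. Otherwise each set $4\Delta\cap S$ contains a copy of $S$ contracted in the ratio $2r/a$. That copy has area at least $2|\Delta|$, so the discs cover at most half of $S$. In either case the uncovered area is at least $\pi b(a-b)=2(|S|-\pi v^2)$.

For the power of $L$, take $v=1$ and a Hermitian $H_0$ with $\mu=\frac12(\delta_d+\delta_{-d})$, $d\ge2$. Then $S$ contains the two discs of radius $2^{-1/2}$ about $\pm d$ and lies in the concentric discs of radius $(2-d^{-2})^{-1/2}$. So (iii) applies with $\varepsilon=d^{-2}$. Let $L=100d$. If one disc of the family has radius at least $1/25$, it is the only one, and one of the two parts of $S$ is left uncovered. Otherwise the doubled discs are disjoint and lie in the unit discs about $\pm d$, so the family has total area at most $\pi/2$. In either case the uncovered area is at least $\pi/2$, which is a fixed multiple of $L^2\varepsilon$. This completes (iii).

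Upper bounds on $T$ can also be obtained by placing charges outside $U$. If $\nu$ is a measure on $\mathbb C\setminus U$ and $m$ is admissible, then $\int V_\nu\,dm=\int V_m\,d\nu\le\|\nu\|$. Hence
$$
T(U)\le\|\nu\|\big/\inf_U V_\nu . \tag{16}
$$

For the annulus $0<r<|z|<R$, spread a mass $(R^2-r^2)/4$ uniformly over each boundary circle. Inside the annulus,
$$
V_\nu(z)=\frac{R^2-r^2}4\Bigl[\frac1{|z|^2-r^2}+\frac1{R^2-|z|^2}\Bigr]\ge1 ,
$$
so $T\le(R^2-r^2)/2$. An annulus containing a limiting spectrum thus has area at least $2\pi v^2$, however small its hole. The Jordan block of [1], with off-diagonal entries $h_0>v$, gives the annulus $\bigl||z|^2-h_0^2\bigr|\le v^2$, whose area is exactly $2\pi v^2$. That example is therefore extremal. Its limit $h$ is $h_0$ times a unitary with uniformly distributed spectrum, so (ii) also shows that $T<C$ for annuli.

The lower bound in (5) comes from a comb. Remove from the open unit square the rectangles
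$$
[\,j/n,\ j/n+n^{-2}\,]\times[\,0,\ 1-1/n\,],\qquad j=1,\dots,n-1 .
$$
What remains is a Jordan domain $U$ of area $1-O(1/n)$ and perimeter at most $2n+4$. It contains no point of the lattice $n^{-1}\mathbb Z^2$. Let $\nu$ put a unit mass at each lattice point within distance $\eta=1/\log n$ of the square, so that $\|\nu\|=(1+o(1))n^2$. For $z\in U$, sum over the lattice points within distance $\eta$ of $z$ and compare with an integral. Uniformly in $z$,
$$
V_\nu(z)\ge n^2\bigl(2\pi\log(n\eta)-O(1)\bigr)=(2\pi+o(1))\,n^2\log n .
$$
By (16), $T(U)\le(1+o(1))/(2\pi\log n)$. The choice $n=\lfloor\sqrt\Lambda/3\rfloor$ gives the lower bound in (5).

For the upper bound, scale any domain allowed in (5) to unit area and put $\delta=(\sqrt\Lambda\,\log\Lambda)^{-1}$. The $\delta$-neighbourhood of its boundary is covered by at most $P/\delta+1$ discs of radius $2\delta$, so it has area $o(1)$. Let $U'$ be the rest of $U$. For $z\notin U$, the set $U'$ lies at distance at least $\delta$ from $z$. Replacing $U'$ by the annulus about $z$ with inner radius $\delta$ and unit area can only increase the following integral, so
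$$
\int_{U'}\frac{d^2\lambda}{|z-\lambda|^2}\le\pi\log\Bigl(1+\frac1{\pi\delta^2}\Bigr)=(1+o(1))\,\pi\log\Lambda .
$$
The area measure on $U'$ divided by this bound is admissible. Hence $T(U)\ge(1-o(1))/(\pi\log\Lambda)$, and (iv) is proved.

For convex shapes the gain over the area bound is bounded. A plane convex body $K$ contains an ellipse of area at least $\pi|K|/(3\sqrt3)$ [15]. Since $T$ increases with the set, (15) and (i) show that every convex body of area at least $6\sqrt3\,v^2$ is a limiting spectrum. Thin ellipses show that $6\sqrt3$ cannot be lowered below $2\pi$. We have not determined the best constant here, nor the best constant in place of $\frac12$ in (3), which by the annulus example is less than 1.
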